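\documentclass[runningheads,envcountsame]{llncs}
\usepackage{amsmath,amssymb}
\renewcommand{\phi}{\varphi}
\newcommand{\LP}{\mathsf{L}_\Phi}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\Sub}{\mathsf{Sub}}
\newcommand{\md}{\mathsf{md}}
\newcommand{\homto}{\rightsquigarrow}

\begin{document}

\title{Modal Logics of Universal Frame Classes:\\ Uniform Interpolation Implies\\ the Finite Model Property}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Universal Frame Classes and Uniform Interpolation}
\institute{}
\maketitle

\begin{abstract}
Terminating proof search is the standard syntactic route to the uniform interpolation property (UIP). We prove a converse for the modal logics, with finitely many modalities, of frame classes defined by universal first-order sentences. If such a logic has the UIP, then every formula has a finite set of finite countermodels such that each of its countermodels receives a homomorphism from one of them. In particular, the logic has the finite model property. If there are finitely many frame conditions, then breadth-first labelled proof search terminates modulo saturation and subsumption, and the logic is decidable. For finitely many Horn conditions, termination in this sense is equivalent to a weaker form of uniform interpolation, which eliminates diamonds instead of atoms. Decidability cannot be improved to any complexity bound, and it can fail once seriality is allowed as a frame condition.
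\end{abstract}

\section{Introduction}

A logic has the uniform interpolation property (UIP) if an atom can be removed from any formula without losing the consequences that do not mention this atom. The property holds for $\mathsf{K}$~\cite{Ghilardi,Visser}, for $\mathsf{KB}$ and $\mathsf{K5}$~\cite{Kurahashi}, and for basic tense logic~\cite{Sano}. It fails for $\mathsf{S4}$~\cite{GZ} and $\mathsf{K4}$~\cite{Bilkova}. Since the work of Pitts~\cite{Pitts}, the usual syntactic proof defines the interpolant by recursion on a terminating proof search. For ordinary sequents there are general theorems of this kind: a terminating calculus with rules of a suitable shape yields the UIP~\cite{Iemhoff,TJ}.

Van der Giessen, Jalali, and Kuznets have proposed to develop a general method of this sort for sequents with several components~\cite{GJK21,GJK23} (see also~\cite{GJK26}). In~\cite{GJK23} they give calculi for six extensions of $\mathsf{K5}$ whose sequents are shaped like the frames of the logic. Proof search ends in axioms and saturated sequents, the latter being finite countermodels, and for $\mathsf{K5}$ they read uniform Lyndon interpolants off the search tree. The scope of such a method depends on a prior question: \emph{must a logic with the UIP have a terminating proof search at all?} The definition of the UIP mentions neither finite models nor algorithms.

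In this paper, we answer this question for the logics of \emph{universal} frame classes, i.e., classes defined by universal first-order sentences. These are the canonical subframe logics~\cite{Wolter}. They include $\mathsf{K5}$, $\mathsf{K45}$, $\mathsf{KB5}$, $\mathsf{S5}$, and all other logics of Horn classes, with any finite number of modalities. Subframe logics above $\mathsf{K4}$ always have the finite model property~\cite{Fine85}, but the general case is much less tame. A universal sentence with three variables can define an undecidable logic, and so can Horn conditions on two relations~\cite{MOK}. Moreover, no algorithm recognizes the universal sentences whose logics are decidable~\cite{Michaliszyn}.

Our main result, Theorem~\ref{thm:main}, says that if the logic of a universal class has the UIP, then each formula has a \emph{finite basis}: a finite set of finite saturated sequents, one of which maps into any given countermodel. The finite model property follows. For finitely many frame conditions, the existence of finite bases is equivalent to termination of breadth-first proof search modulo saturation and subsumption (Theorem~\ref{thm:search}), so the logic is also decidable. For finitely many Horn conditions, we determine exactly how much interpolation this termination provides: it is equivalent to the existence of uniform interpolants that eliminate $\Diamond$ (Theorem~\ref{thm:horn}). Finally, Sect.~\ref{sec:limits} shows that termination does not give back the full UIP, that universality cannot be dropped, and that the UIP implies no complexity bound.

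The closest earlier work we know is by Kowalski and Metcalfe~\cite{KM,KM2}. They use canonical extensions to show that uniform \emph{deductive} interpolation forces the iterates of certain monotone terms to stabilize, and thereby refute it for many logics. The compactness argument in Lemma~\ref{lem:small} is in the same spirit. Stabilization does not by itself produce a finite model. For that we use a variant of the frame formulas of~\cite{Fine74}, and then a pigeonhole argument that yields a finite retract. Retracts are standard in the theory of graph cores~\cite{HN}, and bases correspond to the universal model sets of database theory~\cite{DNR}. To our knowledge, the implication from the UIP to the finite model property is new.

\section{Preliminaries}

Fix a finite set $A$ of indices. \emph{Formulas} are built from \emph{literals} $p,\overline p$ and constants $\top,\bot$ by $\wedge$, $\vee$, $\Box_a$, and $\Diamond_a$ for $a\in A$. The negation $\overline\phi$ is defined by the De~Morgan laws, and $\phi\to\psi$ stands for $\overline\phi\vee\psi$. We write $\Sub(\phi)$ for the set of subformulas and $\md(\phi)$ for the modal depth. For a word $u=a_1\dots a_k$, let $\Box_u=\Box_{a_1}\cdots\Box_{a_k}$, and let $\Box^{\le d}\phi$ be the conjunction of all $\Box_u\phi$ with $|u|\le d$. The notations $\Diamond_u$ and $\Diamond^{\le d}$ are dual.

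A \emph{frame} $(W,R)$ consists of a nonempty set and binary relations $R_a$ on it, one for each $a\in A$. We write $R_u$ for the composition along a word $u$. Models and truth are defined as usual. A \emph{subframe} or \emph{submodel} is the restriction to an arbitrary nonempty subset.

\begin{definition}[Universal classes]
A \emph{clause} is a first-order sentence
\begin{equation}\label{eq:clause}
\forall\vec x\,(\alpha_1\wedge\dots\wedge\alpha_j\to\beta_1\vee\dots\vee\beta_k),\qquad j,k\ge0,
\end{equation}
where each $\alpha_i$ and $\beta_i$ has the form $xR_ay$ or $x=y$. It is \emph{Horn} iff $k\le1$. For a set $\Phi$ of clauses, a \emph{$\Phi$-frame} is a frame satisfying $\Phi$, and a \emph{$\Phi$-model} is a model on such a frame. The logic $\LP$ consists of the formulas valid in all $\Phi$-frames. We write $\vdash\phi$ iff $\phi\in\LP$.
\end{definition}

Every universal sentence is equivalent to a finite set of clauses. Subframes of $\Phi$-frames are $\Phi$-frames, and for Horn $\Phi$ so are their direct products. The set $\Phi$ may be infinite unless stated otherwise. The logic $\LP$ has the \emph{finite model property} (FMP) if every non-theorem fails in a finite $\Phi$-model.

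\begin{definition}[UIP]
The logic $\LP$ has the \emph{uniform interpolation property} iff for every formula $\phi$ and atom $p$ there is a formula $\exists p\phi$ such that
\begin{enumerate}
\item every atom of $\exists p\phi$ occurs in $\phi$ and differs from $p$;
\item $\vdash\phi\to\exists p\phi$;
\item $\vdash\phi\to\psi$ implies $\vdash\exists p\phi\to\psi$ for each $\psi$ containing neither $p$ nor $\overline p$.
\end{enumerate}
\end{definition}

This is equivalent to the definition in~\cite{GJK23}, which uses $\forall p\phi=\overline{\exists p\overline\phi}$. Uniform Lyndon interpolation implies the UIP~\cite{Kurahashi}, so it has all the consequences proved below.

\section{Labelled Sequents}

We use one-sided labelled sequents, presented as frames whose worlds carry formulas. As in~\cite{GJK23}, a countermodel has to falsify all formulas of a sequent. We allow infinite sequents, so that models and limits of branches are covered by the same definition.

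\begin{definition}[Sequents]
A \emph{sequent for $\phi$} is a tuple $\G=(W,R,\bullet,\lambda)$, where $(W,R)$ is a frame whose worlds are called \emph{labels}, $\bullet\in W$ is the \emph{root}, $\lambda(\sigma)\subseteq\Sub(\phi)$ for each label $\sigma$, and $\phi\in\lambda(\bullet)$. We write $\sigma:\psi\in\G$ for $\psi\in\lambda(\sigma)$. The \emph{size} of $\G$ is $|W|$. A \emph{subsequent} is obtained by restricting $R$ and $\lambda$ to a set of labels containing the root.

A \emph{homomorphism} $h\colon\G\to\HH$ is a map on labels that preserves the root and each $R_a$, and such that $\sigma:\psi\in\G$ implies $h(\sigma):\psi\in\HH$. We write $\G\homto\HH$ iff there is one.
\end{definition}

Up to isomorphism, there are finitely many sequents for $\phi$ of each finite size.

\begin{definition}[Saturation]
A sequent $\G$ is \emph{saturated} iff
\begin{description}
\item[(S1)] no label carries $\top$, or both an atom and its negation;
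\item[(S2)] the frame of $\G$ is a $\Phi$-frame;
\item[(S3)] a label carrying a disjunction carries both disjuncts, and a label carrying a conjunction carries at least one conjunct;
\item[(S4)] if $\sigma:\Diamond_a\psi\in\G$ and $\sigma R_a\tau$, then $\tau:\psi\in\G$;
\item[(S5)] if $\sigma:\Box_a\psi\in\G$, then there is a \emph{witness} $\tau$ with $\sigma R_a\tau$ and $\tau:\psi\in\G$.
\end{description}
It is \emph{locally saturated} iff it satisfies \textup{(S1)--(S4)}.
\end{definition}

Local saturation is inherited by subsequents.

\begin{lemma}\label{lem:truth}
\begin{enumerate}
\item Let $\G$ be saturated. Under any valuation on its frame that falsifies at each $\sigma$ the literals in $\lambda(\sigma)$, all formulas in $\lambda(\sigma)$ are false at $\sigma$. Such a valuation exists.
\item Let $\M$ be a $\Phi$-model with $\M,w\nvDash\phi$. Take $w$ as the root, and let each world carry the subformulas of $\phi$ that are false there. The result $\G_\phi(\M,w)$ is a saturated sequent for $\phi$.
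\end{enumerate}
Hence $\vdash\phi$ iff there is no saturated sequent for $\phi$.
\end{lemma}
\begin{proof}
The first claim follows by induction on formulas. By (S1), one can take $V(p)=\{\sigma\mid\sigma:\overline p\in\G\}$. The second claim restates the truth conditions. \qed
\end{proof}

\begin{definition}[Bases]
A \emph{basis} for $\phi$ is a set $\mathfrak B$ of finite saturated sequents for $\phi$ such that, for every saturated sequent $\G$ for $\phi$, there is $\F\in\mathfrak B$ with $\F\homto\G$. We say that $\Phi$ has the \emph{finite basis property} (FBP) iff every formula has a finite basis.
\end{definition}

Our source of finite saturated sequents is the following observation.

\begin{lemma}[Folding]\label{lem:fold}
If $\G$ is saturated and a homomorphism $g\colon\G\to\G$ has an image of finite size $n$, then $\G$ has a saturated subsequent of size at most $n$.
\end{lemma}
\begin{proof}
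The finite sets $g(W)\supseteq g^2(W)\supseteq\cdots$ stabilize at a set $Y$ that contains the root and is permuted by $g$. Hence some power $e$ of $g$ maps $W$ onto $Y$ and is the identity on $Y$. The subsequent on $Y$ is locally saturated. If $\sigma\in Y$ and $\tau$ is a witness for $\sigma:\Box_a\psi$ in $\G$, then $\sigma=e(\sigma)R_ae(\tau)$ and $e(\tau):\psi\in\G$. So $e(\tau)$ is a witness in $Y$. \qed
\end{proof}

For the rest of this section, let $\Phi$ be finite. Our calculus is a one-sided version of the labelled calculus of Negri~\cite{Negri}, operating on finite sequents. Its \emph{axioms} are the sequents that violate (S1) or a clause with $k=0$. A \emph{defect} is any other failed instance of (S2)--(S5). Each defect has a rule that repairs it, described here from conclusion to premises:
\begin{itemize}
\item for $\sigma:\psi_1\vee\psi_2$, add $\sigma:\psi_1$ and $\sigma:\psi_2$;
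\item for $\sigma:\psi_1\wedge\psi_2$, add $\sigma:\psi_1$ in one premise and $\sigma:\psi_2$ in the other;
\item for $\sigma:\Diamond_a\psi$ and $\sigma R_a\tau$, add $\tau:\psi$;
\item for $\sigma:\Box_a\psi$, add a new label $\tau$ with $\sigma R_a\tau$ and $\tau:\psi$;
\item for a failed instance of~\eqref{eq:clause}, make $\beta_i$ true in the $i$th premise by adding an edge or by merging two labels.
\end{itemize}
There is a natural homomorphism from the conclusion to each premise. We use these maps to follow labels and defects along a branch.

A \emph{search tree} for $\phi$ starts from the sequent $\bullet:\phi$ with one label and no edges. Axioms and saturated sequents are leaves, and at every other node one defect is repaired. We require \emph{fairness}: on an infinite branch, every defect eventually disappears. Treating defects in their order of appearance gives a computable search tree.

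A branch is \emph{open} iff it does not end in an axiom. Its \emph{limit} consists of all labels, edges, and formulas that appear on it, with two labels identified iff they are merged at some stage. Every finite subsequent of the limit is isomorphic to a subsequent of some node of the branch, because it involves finitely many edges and formulas. In particular, a finite sequent that maps to the limit maps to a node.

\begin{lemma}\label{lem:branch}
In a search tree for $\phi$, the limit of every open branch is saturated. For each saturated sequent $\HH$ for $\phi$, some open branch has a limit $\G\homto\HH$.
\end{lemma}
\begin{proof}
A violation of (S1)--(S5) in the limit would be present at some node and at all later nodes. This contradicts openness or fairness.

For the second claim, the initial sequent maps to $\HH$. Suppose that a node maps to $\HH$ by $h$. Then it is not an axiom. If a rule is applied to it, the corresponding saturation condition for $\HH$ provides a premise and a homomorphism from this premise to $\HH$ that is compatible with $h$. These choices determine an open branch, and the compatible maps induce a map on its limit. \qed
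\end{proof}

Together with Lemma~\ref{lem:truth} and K\H onig's lemma, this gives soundness and completeness: $\vdash\phi$ iff the search tree is finite and all its leaves are axioms.

\begin{definition}[Termination]\label{def:term}
The \emph{frontier} of a search tree at height $k$ consists of the non-axioms of height $k$ and the saturated leaves of smaller height. The search \emph{stops at $k$} iff for each $\G$ in this frontier, some node of height at most $k$ has a saturated subsequent $\F\homto\G$. Proof search for $\Phi$ \emph{terminates (modulo saturation and subsumption)} iff every search tree for every formula stops at some height.
\end{definition}

Stopping at $k$ is a decidable condition. When it holds, $\vdash\phi$ iff the frontier is empty, so termination yields a decision procedure. The calculi of~\cite{GJK23} terminate in the stronger sense that the frontier sequents themselves become saturated. The next example shows that this cannot be required of the present calculus.

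\begin{example}
Let $\Phi$ say that $xRyRz$ implies both $xRz$ and $yRx$. The logic $\LP$ is transitive of depth two, hence locally tabular~\cite{Segerberg}. It has Lyndon interpolation because $\Phi$ is Horn~\cite{Kuznets}, and these two properties imply the UIP~\cite{Kurahashi}.

The search for $\Box\bot\vee\Diamond\Box\bot$ creates a chain $\bullet R\,\sigma_1R\,\sigma_2\cdots$. The newest label eventually receives $\Box\bot$ and has no successor, so no node is saturated. However, once $\sigma_2$ exists, the clauses make $\{\bullet,\sigma_1\}$ a cluster. The subsequent on these two labels becomes saturated, and the search stops.
\end{example}

\begin{theorem}\label{thm:search}
For finite $\Phi$, proof search terminates iff $\Phi$ has the FBP. In this case, $\LP$ is decidable and a finite basis for $\phi$ can be computed from $\phi$.
\end{theorem}
\begin{proof}
Suppose the search for $\phi$ stops at $k$. By Lemma~\ref{lem:branch}, each saturated sequent for $\phi$ receives a homomorphism from a frontier sequent. Hence the saturated subsequents of the nodes of height at most $k$ form a finite basis.

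Conversely, fix a search tree for $\phi$ and a finite basis $\mathfrak B$ that is minimal under inclusion. Let $\F\in\mathfrak B$. By Lemma~\ref{lem:branch}, some open branch has a saturated limit $\G\homto\F$. There is $\F'\in\mathfrak B$ with $\F'\homto\G\homto\F$, and $\F'=\F$ by minimality. The composition $\G\homto\F\homto\G$ has finite image, so $\G$ has a finite saturated subsequent $\F^*$ by Lemma~\ref{lem:fold}. It occurs, up to isomorphism, as a subsequent of a node. Since $\F^*\homto\F$, the sequents $\F^*$ again form a basis.

The nodes that receive no homomorphism from any $\F^*$ form an initial subtree. It has no infinite branch, since some $\F^*$ would map to the limit of that branch and hence to one of its nodes. By K\H onig's lemma, this subtree is finite. The search stops at any $k$ that exceeds its height and the heights at which the $\F^*$ first occur. \qed
\end{proof}

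\section{Uniform Interpolation}

We return to arbitrary $\Phi$. Cutting a saturated sequent down to a finite subsequent usually destroys (S5). The first lemma shows that a weaker property of the subsequent suffices: it only has to receive a homomorphism from \emph{some} saturated sequent, which may be infinite and unrelated to the original one.

\begin{lemma}\label{lem:criterion}
Let $n$ be a natural number. Suppose that every saturated sequent for $\phi$ has a subsequent $\HH$ of size at most $n$ such that $\G'\homto\HH$ for some saturated sequent $\G'$ for $\phi$. Then $\phi$ has a finite basis.
\end{lemma}
\begin{proof}
Let $\G_0$ be a saturated sequent for $\phi$. Applying the hypothesis repeatedly, we obtain saturated sequents $\G_i$ with subsequents $\HH_i$ of size at most $n$ such that
\[
\cdots\homto\HH_2\subseteq\G_2\homto\HH_1\subseteq\G_1\homto\HH_0\subseteq\G_0 .
\]
There are $i<j$ with $\HH_i\cong\HH_j$. Then
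\[
\G_j\homto\HH_i\cong\HH_j\subseteq\G_j
\]
gives a homomorphism from $\G_j$ to itself whose image has size at most $n$. By Lemma~\ref{lem:fold}, $\G_j$ has a saturated subsequent $\F$ of size at most $n$, and $\F\homto\G_0$. So the saturated sequents for $\phi$ of size at most $n$, taken up to isomorphism, form a finite basis. \qed
\end{proof}

We verify the hypothesis of Lemma~\ref{lem:criterion} using a single uniform interpolant. Assume that $\LP$ has the UIP, fix $\phi$, and put $d=\md(\phi)$. Choose distinct atoms $p$ and $q_\psi$ for $\psi\in\Sub(\phi)$, and define
\[
\chi\;=\;p\wedge\Box^{\le d}\bigwedge_{\Box_a\psi\in\Sub(\phi)}\bigl(p\wedge q_{\Box_a\psi}\to\Diamond_a(p\wedge q_\psi)\bigr),
\qquad
\theta\;=\;\exists p\chi .
\]
The atoms $q_\psi$ record which formulas a label carries, and $p$ selects a set of labels that contains its own witnesses. Accordingly, for a locally saturated sequent $\HH$ for $\phi$, let $\widehat\HH$ be the $\Phi$-model on its frame in which $q_\psi$ is true at $\sigma$ iff $\sigma:\psi\in\HH$, and all other atoms are false.

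\begin{lemma}\label{lem:small}
There is a natural number $n$ such that every saturated sequent for $\phi$ has a subsequent $\HH$ of size at most $n$ with $\widehat\HH,\bullet\vDash\theta$.
\end{lemma}
\begin{proof}
Extend the first-order language of frames by a constant $\bullet$ and unary predicates $Q_\psi$ and $P_0,P_1,\dots$. Let the theory $T$ consist of $\Phi$, the sentence $P_0(\bullet)$, and, for all $i\ge0$ and $\Box_a\psi\in\Sub(\phi)$, the sentence
\begin{equation}\label{eq:stage}
\forall x\bigl(P_i(x)\wedge Q_{\Box_a\psi}(x)\to\exists y\,(xR_ay\wedge P_{i+1}(y)\wedge Q_\psi(y))\bigr).
\end{equation}
In any model of $T$, interpret $q_\psi$ by $Q_\psi$ and $p$ by $\bigcup_iP_i$. This makes $\chi$, and hence $\theta$, true at $\bullet$. Since $\theta$ contains only atoms $q_\psi$, its truth at $\bullet$ is expressed by a first-order sentence of our language. By compactness, this sentence follows from $\Phi$, $P_0(\bullet)$, and the sentences~\eqref{eq:stage} with $i<N$, for some $N$.

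Let $\G$ be a saturated sequent for $\phi$. Put $X_0=\{\bullet\}$, and obtain $X_{i+1}$ from $X_i$ by adding one witness for each $\sigma:\Box_a\psi\in\G$ with $\sigma\in X_i$. Let $\HH$ be the subsequent on $X_N$. Its size is at most $n=(|\Sub(\phi)|+1)^N$, and its frame satisfies $\Phi$ because $\Phi$ is universal. With $P_i$ interpreted by $X_i$ for $i\le N$, the model $\widehat\HH$ satisfies $P_0(\bullet)$ and~\eqref{eq:stage} for $i<N$. Hence $\widehat\HH,\bullet\vDash\theta$. \qed
\end{proof}

\begin{lemma}\label{lem:lift}
Let $\HH$ be a finite, locally saturated sequent for $\phi$ with $\widehat\HH,\bullet\vDash\theta$. Then $\G'\homto\HH$ for some saturated sequent $\G'$ for $\phi$.
\end{lemma}
\begin{proof}
Let $\HH=(W,R,\bullet,\lambda)$, and take a fresh atom $e_\sigma$ for each $\sigma\in W$. Put
\begin{align*}
\delta_\sigma&=\bigwedge_{\tau\ne\sigma}\overline{e_\tau}\;\wedge\bigwedge_{\psi\in\lambda(\sigma)}q_\psi\;\wedge\bigwedge_{\psi\in\Sub(\phi)\setminus\lambda(\sigma)}\overline{q_\psi}\;\wedge\;\bigwedge_{a\in A}\Box_a\bigvee_{\sigma R_a\tau}e_\tau,\\
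\delta&=e_\bullet\wedge\Box^{\le d}\bigwedge_{\sigma\in W}(e_\sigma\to\delta_\sigma).
\end{align*}
If we modify $\widehat\HH$ by making each $e_\sigma$ true exactly at $\sigma$, then $\theta\wedge\delta$ holds at the root. Thus $\nvdash\theta\to\overline\delta$. Since $p$ does not occur in $\delta$, the UIP gives $\nvdash\chi\to\overline\delta$. So there is a $\Phi$-model $\M$, with relations $R'_a$, such that $\M,w\vDash\chi\wedge\delta$ for some $w$.

Let $|v|$ be the length of a shortest directed path from $w$ to $v$ in $\M$. By induction on $|v|$, each $v$ with $|v|\le d$ satisfies exactly one $e_\sigma$. Call this label $h(v)$. The formula $\delta$ ensures that $h(w)=\bullet$ and that, whenever $|v|,|v'|\le d$,
\begin{equation}\label{eq:h}
vR'_av'\ \text{ implies }\ h(v)R_ah(v'),
\qquad
\M,v\vDash q_\psi\ \text{ iff }\ \psi\in\lambda(h(v)).
\end{equation}
Define $\G'$ on the subframe $\{v\mid |v|\le d\text{ and }\M,v\vDash p\}$ of $\M$, with root $w$ and
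\[
\lambda'(v)=\{\psi\in\lambda(h(v))\mid |v|+\md(\psi)\le d\}.
\]
Distances are still measured in $\M$. This is a sequent for $\phi$, and $h$ restricts to a homomorphism $\G'\to\HH$. It remains to check saturation.

Condition (S2) holds in every subframe of $\M$. Conditions (S1) and (S3) are inherited from $\HH$, since passing to a conjunct or disjunct does not increase modal depth.

For (S4), let $\Diamond_a\psi\in\lambda'(v)$ and $vR'_av'$ in $\G'$. Then $\psi\in\lambda(h(v'))$ by~\eqref{eq:h} and (S4) for $\HH$. Also $|v'|+\md(\psi)\le|v|+1+\md(\psi)\le d$, so $\psi\in\lambda'(v')$.

For (S5), let $\Box_a\psi\in\lambda'(v)$. Then $p\wedge q_{\Box_a\psi}$ holds at $v$, so $\chi$ provides a world $v'$ with $vR'_av'$ and $\M,v'\vDash p\wedge q_\psi$. Again $|v'|+\md(\psi)\le d$. Hence $v'$ is a label of $\G'$, and $\psi\in\lambda'(v')$ by~\eqref{eq:h}. \qed
\end{proof}

\begin{theorem}\label{thm:main}
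Let $\Phi$ be any set of clauses such that $\LP$ has the UIP. Then $\Phi$ has the FBP and $\LP$ has the FMP. If $\Phi$ is finite, then in addition proof search terminates modulo saturation and subsumption, and $\LP$ is decidable.
\end{theorem}
\begin{proof}
For each $\phi$, Lemmas~\ref{lem:small} and~\ref{lem:lift} establish the hypothesis of Lemma~\ref{lem:criterion}. This proves the FBP. By Lemma~\ref{lem:truth}, a basis for a non-theorem is nonempty, and its members give finite countermodels. The rest is Theorem~\ref{thm:search}. \qed
\end{proof}

Thus every undecidable logic defined by a universal sentence, such as those in~\cite{MOK}, lacks the UIP. The FBP also relates the finite countermodel to any given one, which the FMP alone does not.

\begin{corollary}\label{cor:models}
Let $\LP$ have the UIP. For each $\phi$ there is a natural number $n$ such that the following hold for all $\Phi$-models $\M$ and worlds $w$.
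\begin{enumerate}
\item If $\M,w\nvDash\phi$, then there are a $\Phi$-model $\N$ with at most $n$ worlds, a world $v$ with $\N,v\nvDash\phi$, and a map $\N\to\M$ that sends $v$ to $w$ and preserves all edges and all literals.
\item If $\vdash\Box^{\le m}p\to\Box^{\le m+1}p$ for some $m$, then $\M$ has a submodel with at most $n$ worlds, including $w$, in which every subformula of $\phi$ keeps its truth value at every world.
\end{enumerate}
\end{corollary}
\begin{proof}
For (1), map a member of a finite basis into $\G_\phi(\M,w)$, pull back the valuation of $\M$, and apply Lemma~\ref{lem:truth}.

For (2), let $\Sigma=\Sub(\phi)\cup\Sub(\overline\phi)$ and $\xi=\Diamond^{\le m}\bigvee_{\psi\in\Sigma}(\psi\wedge\overline\psi)$. This formula is false everywhere. Take $\F$ from a fixed finite basis for $\xi$ with a homomorphism $h\colon\F\to\G_\xi(\M,w)$. The frame of $\F$ validates $\LP$, so each label $\sigma$ reachable from the root is reachable in at most $m$ steps. By saturation, $\sigma$ carries $\psi$ or $\overline\psi$ for each $\psi\in\Sigma$. Hence it carries exactly those members of $\Sigma$ that are false at $h(\sigma)$.

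Let $Y$ be the image of the reachable labels. By (S5), whenever $\Box_a\psi\in\Sigma$ is false at a world of $Y$, this world has an $a$-successor in $Y$ that falsifies $\psi$. By induction, restriction to $Y$ preserves the falsity of all members of $\Sigma$. Since $\Sigma$ is closed under negation, it preserves their truth as well. \qed
\end{proof}

By (1), the FMP passes to every class of $\Phi$-frames that is closed, among $\Phi$-frames, under homomorphic preimages. Examples are the acyclic and the conversely well-founded $\Phi$-frames. Part (2) recovers the known failure of the UIP for $\mathsf{K4}$ and $\mathsf{S4}$. Indeed, on $(\omega,\le)$ with $q$ true at the even numbers, $\Box q\vee\Box\overline q$ is false everywhere, but it is true at the last world of each finite submodel.

For Horn conditions, termination is itself equivalent to an interpolation property. A uniform Lyndon interpolant eliminates a literal but may keep its negation. We now eliminate the diamonds but keep the boxes.

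\begin{definition}
A formula is \emph{$\Diamond$-free} ($\Box$\emph{-free}) iff no $\Diamond_a$ (no $\Box_a$) occurs in it. The logic $\LP$ has \emph{uniform $\Diamond$-interpolation} iff for each $\phi$ there is a $\Diamond$-free formula $\forall\Diamond\,\phi$ such that $\vdash\forall\Diamond\,\phi\to\phi$, and $\vdash\psi\to\phi$ implies $\vdash\psi\to\forall\Diamond\,\phi$ for every $\Diamond$-free $\psi$.
\end{definition}

Dually, this says that each formula has a strongest $\Box$-free consequence.

\begin{theorem}\label{thm:horn}
Let $\Phi$ be a finite set of Horn clauses. Proof search terminates iff $\LP$ has uniform $\Diamond$-interpolation. In this case, $\forall\Diamond\,\phi$ can be computed from $\phi$ and chosen to contain only literals of $\phi$.
\end{theorem}
\begin{proof}
\textbf{From termination to interpolants.} For a node $\G$ of a search tree for $\phi$, let $T_\G$ be the tree formed by the root and by the labels and edges that $\Box$-rules introduce on the way to $\G$. Labels are not merged in $T_\G$. If a $\Box$-rule is applied to a merged label, any one of its representatives serves as the parent. Let $\pi\colon T_\G\to\G$ be the natural surjection. Define recursively
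\[
\iota_t=\bigvee\{\ell\mid\ell\text{ is a literal, }\pi(t):\ell\in\G\}\;\vee\;\bigvee\{\Box_a\iota_{t'}\mid t'\text{ is an $a$-child of }t\},
\]
and put $\iota(\G)=\iota_\bullet$. We claim that, for each $\Phi$-model $\M$,
\begin{itemize}
\item[$(*)$] $\M,w\nvDash\iota(\G)$ iff there is an edge-preserving map $g\colon\G\to\M$ with $g(\bullet)=w$ such that the literals carried by each $\sigma$ are false at $g(\sigma)$.
\end{itemize}
By the truth conditions, the left side holds iff there is such a map $f$ defined on $T_\G$, where $t$ is taken to carry the literals of $\pi(t)$. Given $g$, take $f=g\circ\pi$. Conversely, $f$ induces an edge-preserving map on each sequent on the way to $\G$, by induction. Indeed, a Horn rule adds an edge or merges two labels only when the same edge or equality is forced between their images in $\M$. This proves $(*)$.

Let the search stop at $k$, and let $\forall\Diamond\,\phi$ be the conjunction of $\iota(\G)$ over the frontier at $k$. If $\M,w\nvDash\phi$, then some frontier sequent $\G$ maps to $\G_\phi(\M,w)$ by Lemma~\ref{lem:branch}. So $\iota(\G)$ is false at $w$, which shows $\vdash\forall\Diamond\,\phi\to\phi$.

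Next, let $\psi$ be $\Diamond$-free with $\vdash\psi\to\phi$, and suppose $\M,w\nvDash\iota(\G)$ for a frontier sequent $\G$. There is a saturated $\F\homto\G$. Compose this homomorphism with the map from $(*)$ and pull the valuation of $\M$ back to $\F$. By Lemma~\ref{lem:truth}, $\phi$ is false at the root of $\F$, and hence so is $\psi$. Maps that preserve edges and literals preserve the falsity of $\Diamond$-free formulas, so $\M,w\nvDash\psi$. Thus $\vdash\psi\to\forall\Diamond\,\phi$.

\medskip\noindent
\textbf{From interpolants to termination.} Fix $\phi$ with $d=\md(\phi)$. We verify the hypothesis of Lemma~\ref{lem:criterion}, which suffices by Theorem~\ref{thm:search}. Let $\chi'=q_\phi\wedge\Box^{\le d}\zeta$, where $\zeta$ is the conjunction of all formulas of the following forms whose subscripts lie in $\Sub(\phi)$:
\begin{gather*}
\overline{q_\top},\qquad \overline{q_\ell}\vee\overline{q_{\overline\ell}},\qquad q_{\alpha\vee\beta}\to q_\alpha\wedge q_\beta,\qquad q_{\alpha\wedge\beta}\to q_\alpha\vee q_\beta,\\
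q_{\Diamond_a\alpha}\to\Box_aq_\alpha,\qquad q_{\Box_a\alpha}\to\Diamond_aq_\alpha .
\end{gather*}
Let $\theta'$ be the strongest $\Box$-free consequence of $\chi'$, and let $n$ be one more than the number of occurrences of diamonds in $\theta'$. If $\G$ is a saturated sequent for $\phi$, then $\chi'$, and so $\theta'$, holds at the root of $\widehat\G$. Keeping the root and at most one world for each diamond of $\theta'$ gives a subsequent $\HH$ of size at most $n$ with $\widehat\HH,\bullet\vDash\theta'$.

The $\Box$-free formulas false at the root of $\widehat\HH$ are closed under finite disjunctions, and none of them follows from $\chi'$. By compactness, all of them are false at a world $w$ of some $\Phi$-model $\M$ with $\M,w\vDash\chi'$. Let $Z$ be the set of pairs $(v,\sigma)$ such that every $\Box$-free formula true at $v$ in $\M$ is true at $\sigma$ in $\widehat\HH$. Then $(w,\bullet)\in Z$.

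If $(v,\sigma)\in Z$ and $v'$ is an $a$-successor of $v$, then $(v',\tau)\in Z$ for some $a$-successor $\tau$ of $\sigma$. Otherwise, for each of the finitely many such $\tau$, choose a $\Box$-free $\beta_\tau$ that is true at $v'$ and false at $\tau$. Then $\Diamond_a\bigwedge_\tau\beta_\tau$ is true at $v$ and false at $\sigma$, a contradiction.

As a subframe of the product of two $\Phi$-frames, $Z$ is a $\Phi$-frame. Take $(w,\bullet)$ as its root. Let $(v,\sigma)$ carry those $\psi\in\Sub(\phi)$ with $\M,v\vDash q_\psi$ and $|v|+\md(\psi)\le d$, where $|v|\le\infty$ is the distance from $w$ in $\M$. This is a sequent for $\phi$. It is locally saturated by $\chi'$, and it satisfies (S5) by $\chi'$ and the previous paragraph. Since each $q_\psi$ is $\Box$-free, the second projection is a homomorphism to $\HH$. \qed
\end{proof}

\section{Limitations}\label{sec:limits}

Theorem~\ref{thm:main} cannot be strengthened in three natural directions. First, its converse fails even under the stronger notion of termination. So for finite Horn $\Phi$, uniform $\Diamond$-interpolation is strictly weaker than the UIP.

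\begin{proposition}
There is a finite set $\Phi$ of Horn clauses such that all search trees are finite but $\LP$ lacks the UIP.
\end{proposition}
\begin{proof}
Let $A=\{a,b,c,e\}$, and let $\Phi$ say that $R_e\subseteq R_i$ and $R_{ci}\subseteq R_i$ for $i\in\{a,b\}$.

In a search for a formula of depth $d$, the $\Box$-rules arrange the labels in a tree of bounded branching. Let $u_\sigma$ be the word leading to $\sigma$ in this tree. Let $\mu(\sigma)$ be the number of letters other than $c$ in $u_\sigma$, plus the number of trailing $c$'s. Along any edge, the word is extended either by $c$ or by $c^kj$ with $j\ne c$, so $\mu$ grows by at most one. By induction, $\mu(\sigma)+\md(\psi)\le d$ whenever $\sigma$ carries $\psi$. Every label carries a formula, so $\mu\le d$ on all labels, which gives $|u_\sigma|<(d+1)^2$. Thus sequents have bounded size. Since every rule adds something, the search tree is finite.

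The formula $\xi=\Box_ap\wedge\Box_b\overline p$ implies $\Box_c^n\Box_e\bot$ for every $n$. Suppose $\exists p\xi$ exists and has depth $n$. Take a chain $x_0R_c\cdots R_cx_n$ and two further worlds $z_a,z_b$ with $x_iR_az_a$ and $x_iR_bz_b$ for all $i$. With $p$ true only at $z_a$, the formula $\xi$ holds at $x_0$, and so does $\exists p\xi$. Now identify $z_a$ with $z_b$ and add $x_nR_ez_a$. Both frames are $\Phi$-frames, and they agree at $x_i$ on atom-free formulas of depth at most $n-i$. Hence $\exists p\xi$ still holds at $x_0$, while $\Box_c^n\Box_e\bot$ fails there, a contradiction. \qed
\end{proof}

Second, universality is needed. A \emph{Thue system} $S$ over an alphabet $B$ is a finite set of pairs of nonempty words. Let $\equiv$ be the congruence that it generates. Let $\Phi_S$ consist of the Horn clauses saying that each $R_b$ with $b\in B$ is a partial function, and that $xR_ly$ and $xR_rz$ imply $y=z$ for $(l,r)\in S$.

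\begin{proposition}
There is a finite set $\Phi$ of Horn clauses such that the logic of the $\Phi$-frames with all relations serial has the UIP, is undecidable, and is not the logic of the finite frames in this class.
\end{proposition}
\begin{proof}
Take $S$ with $\equiv$ undecidable~\cite{Post}, $A=B$, and $\Phi=\Phi_S$. The serial $\Phi$-frames are the right actions of the monoid $B^*/{\equiv}$. On them, $\Box_b$ and $\Diamond_b$ coincide and commute with the Boolean connectives. Translate $\phi$ to a propositional formula $\phi^\circ$ by replacing each occurrence of an atom $q$ under the modal prefix $u$ by an atom $q_{[u]}$, and erasing the modalities. Each pointed model induces an assignment to these atoms, and each assignment arises from the monoid acting on itself. So $\phi$ is valid iff $\phi^\circ$ is a tautology.

To obtain $\exists p\phi$, eliminate the finitely many atoms $p_{[u]}$ from $\phi^\circ$ in classical logic, and replace each remaining $q_{[u]}$ by $\Box_uq$. The logic is undecidable because $\Box_up\to\Box_vp$ is valid iff $u\equiv v$. The class is defined by one first-order sentence, so its logic is recursively enumerable, and completeness for its finite members would make the logic decidable. \qed
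\end{proof}

Third, although the logics studied in~\cite{GJK23} are in co-NP, the UIP gives no bound on complexity. The proof is in the Appendix.

\begin{theorem}\label{thm:hard}
For every decidable set $X\subseteq\{0,1\}^*$ there are a finite index set $A$ and a finite set $\Phi$ of Horn clauses such that $\LP$ has the UIP and $X$ is polynomial-time many-one reducible to $\LP$.
\end{theorem}

\section{Conclusion}

We showed that uniform interpolation for the logic of a universal frame class forces finite bases of countermodels, and hence the finite model property. For finitely many frame conditions, it forces termination of labelled proof search in the sense of Definition~\ref{def:term}. A method for the UIP that assumes this kind of termination therefore excludes none of these logics that have the property. For finitely many Horn conditions, termination amounts exactly to the uniform elimination of diamonds, and the elimination of atoms requires more.

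We leave two questions open. Compactness enters the proof of Theorem~\ref{thm:main} only in Lemma~\ref{lem:small}. Does the UIP also imply the finite model property for Kripke complete subframe logics that are not canonical? Further, does termination imply the UIP for Horn logics that, like $\mathsf{K5}$, prove $\Box^{\le m}p\to\Box^{\le m+1}p$ for some $m$?

\begin{thebibliography}{99}
\bibitem{TJ} Akbar Tabatabai, A., Jalali, R.: Universal proof theory: semi-analytic rules and uniform interpolation. arXiv:1808.06258 (2018)
\bibitem{Bilkova} B\'ilkov\'a, M.: Interpolation in Modal Logics. Ph.D. thesis, Charles University, Prague (2006)
\bibitem{DNR} Deutsch, A., Nash, A., Remmel, J.: The chase revisited. In: PODS 2008, pp. 149--158 (2008)
\bibitem{Fine74} Fine, K.: An ascending chain of S4 logics. Theoria \textbf{40}, 110--116 (1974)
\bibitem{Fine85} Fine, K.: Logics containing K4. Part II. J. Symb. Log. \textbf{50}, 619--651 (1985)
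\bibitem{Ghilardi} Ghilardi, S.: An algebraic theory of normal forms. Ann. Pure Appl. Log. \textbf{71}, 189--245 (1995)
\bibitem{GZ} Ghilardi, S., Zawadowski, M.: Undefinability of propositional quantifiers in the modal system S4. Stud. Log. \textbf{55}, 259--271 (1995)
\bibitem{GJK21} van der Giessen, I., Jalali, R., Kuznets, R.: Uniform interpolation via nested sequents and hypersequents. arXiv:2105.10930 (2021)
\bibitem{GJK23} van der Giessen, I., Jalali, R., Kuznets, R.: Extensions of K5: proof theory and uniform Lyndon interpolation. arXiv:2307.11727 (2023)
\bibitem{GJK26} van der Giessen, I., Jalali, R., Kuznets, R.: Interpolation in proof theory. arXiv:2602.16318 (2026)
\bibitem{HN} Hell, P., Ne\v set\v ril, J.: The core of a graph. Discrete Math. \textbf{109}, 117--126 (1992)
\bibitem{Iemhoff} Iemhoff, R.: Uniform interpolation and sequent calculi in modal logic. Arch. Math. Log. \textbf{58}, 155--181 (2019)
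\bibitem{KM} Kowalski, T., Metcalfe, G.: Uniform interpolation and coherence. Ann. Pure Appl. Log. \textbf{170}, 825--841 (2019)
\bibitem{KM2} Kowalski, T., Metcalfe, G.: Coherence in modal logic. In: Advances in Modal Logic, vol.~12 (2018). arXiv:1902.02540
\bibitem{Kurahashi} Kurahashi, T.: Uniform Lyndon interpolation property in propositional modal logics. Arch. Math. Log. \textbf{59}, 659--678 (2020)
\bibitem{Kuznets} Kuznets, R.: Proving Craig and Lyndon interpolation using labelled sequent calculi. In: JELIA 2016 (2016). arXiv:1601.05656
\bibitem{Michaliszyn} Michaliszyn, J.: Decidability of elementary modal logics is undecidable. arXiv:2611.11199 (2026)
\bibitem{MOK} Michaliszyn, J., Otop, J., Kiero\'nski, E.: On the decidability of elementary modal logics. ACM Trans. Comput. Log. \textbf{17}(1), article~2 (2015)
\bibitem{Negri} Negri, S.: Proof analysis in modal logic. J. Philos. Log. \textbf{34}, 507--544 (2005)
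\bibitem{Pitts} Pitts, A.M.: On an interpretation of second order quantification in first order intuitionistic propositional logic. J. Symb. Log. \textbf{57}, 33--52 (1992)
\bibitem{Post} Post, E.L.: Recursive unsolvability of a problem of Thue. J. Symb. Log. \textbf{12}, 1--11 (1947)
\bibitem{Sano} Sano, K.: Uniform interpolation of basic tense logic. arXiv:2606.31887 (2026)
\bibitem{Segerberg} Segerberg, K.: An Essay in Classical Modal Logic. Uppsala University (1971)
\bibitem{Visser} Visser, A.: Uniform interpolation and layered bisimulation. In: G\"odel '96, Lecture Notes in Logic, vol.~6, pp. 139--164 (1996)
\bibitem{Wolter} Wolter, F.: The structure of lattices of subframe logics. Ann. Pure Appl. Log. \textbf{86}, 47--100 (1997)
\end{thebibliography}

\appendix
\section{Appendix}

We prove Theorem~\ref{thm:hard}. The first step is a variant of the usual encoding of Turing machines by Thue systems~\cite{Post}.

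\begin{lemma}\label{lem:thue}
For every decidable $X\subseteq\{0,1\}^*$ there are a Thue system $S$ all of whose $\equiv$-classes are finite, a letter $\mathsf{acc}$, and a polynomial-time map $x\mapsto u_x$ such that $x\in X$ iff some word $u\equiv u_x$ contains $\mathsf{acc}$.
\end{lemma}
\begin{proof}
Let $M_0$ be a deterministic machine deciding $X$ on a one-way infinite tape. We build a deterministic machine $M$ whose finite tape ends with a marker $\#$. Its cells have a work track and a read-only input track over $\{\triangleright,0,1,\text{blank}\}$. From the state $\mathsf{restart}$, the machine does the following.
\begin{enumerate}
\item It moves left until it reads $\triangleright$.
\item It sweeps right to $\#$, overwriting the work track with the maximal binary word that follows $\triangleright$ on the input track, padded with blanks.
\item It returns to $\triangleright$ and simulates $M_0$ on the work track. It halts when $M_0$ does, in state $\mathsf{acc}$ iff $M_0$ accepts.
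\item If the simulation reaches $\#$, it inserts a blank cell before $\#$ and enters $\mathsf{restart}$.
\end{enumerate}
The machine gets stuck if it tries to leave the tape on the left. Started in \emph{any} configuration, it inserts only finitely many cells. Indeed, after the first insertion it either gets stuck or repeatedly simulates $M_0$ on one fixed input until the tape is long enough.

Let $Q$ be the set of states, $\Gamma$ the tape alphabet with blank $\sqcup$, and $\hat\Gamma$ a disjoint copy of $\Gamma$, used to the left of the head. Put $B=\hat\Gamma\cup Q\cup\Gamma\cup\{\#\}$. The instructions of $M$ become the pairs of $S$, which have the forms
\[
(qa,\ \hat bq'),\qquad(\hat cqa,\ q'cb),\qquad(\hat cq\#,\ q'c\#),\qquad(q\#,\ q'{\sqcup}\#).
\]
Cut an arbitrary word into \emph{blocks} between any two adjacent letters that do not form a word in $\hat\Gamma(\hat\Gamma\cup Q)$ or $(Q\cup\Gamma)(\Gamma\cup\{\#\})$. Both sides of a pair in $S$ are single blocks and begin in $\hat\Gamma\cup Q$. They either both end in $Q\cup\Gamma$ or both end in $\#$. So rewriting in either direction acts within blocks and preserves the cuts, and it suffices to show that the class of a block is finite.

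A block contains at most one state, so left-to-right rewriting of blocks is deterministic. Hence equivalent blocks have a common reduct. The reducts of a given block have bounded length, because $M$ inserts finitely many cells. Left-to-right rewriting never shortens a word, so the same bound applies to the whole class, which is therefore finite.

Finally, let $u_x=\mathsf{restart}\,{\triangleright}\,x\,\#$, with a blank work track. A block containing $\mathsf{acc}$ cannot be rewritten from left to right. So it is equivalent to $u_x$ iff it is a reduct of $u_x$, and such a reduct exists iff $x\in X$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:hard}]
Take $S$ from Lemma~\ref{lem:thue}, and let $A=B\cup\{*\}$ for a new index $*$. Let $\Phi$ consist of $\Phi_S$ and the universal closures of
\begin{equation}\label{eq:star}
xR_*x,\qquad xR_*y\wedge zR_by\to xR_*z\quad(b\in B).
\end{equation}
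Thus a world is $R_*$-related to every world from which it can be reached by $B$-edges. For $u\in B^*$, we write $w\cdot u$ for the unique $R_u$-successor of $w$, if it exists.

\medskip\noindent
\textbf{The reduction.} Let $\kappa=\bigwedge_{(l,r)\in S}(\Diamond_l\top\leftrightarrow\Diamond_r\top)$. We claim that
\[
x\in X\qquad\text{iff}\qquad\vdash\Diamond_{u_x}\Box_*\kappa\to\Diamond_{u_x}\Diamond_*\Diamond_{\mathsf{acc}}\top .
\]
Let $x\in X$, and suppose $\Box_*\kappa$ holds at $z=w\cdot u_x$. If $w\cdot\alpha l\beta=z$, where $(l,r)$ or $(r,l)$ is in $S$, then $\kappa$ holds at $w\cdot\alpha$. So $w\cdot\alpha r$ exists and equals $w\cdot\alpha l$. By induction, $w\cdot u=z$ for all $u\equiv u_x$. One such $u$ contains $\mathsf{acc}$, so $\Diamond_*\Diamond_{\mathsf{acc}}\top$ holds at $z$.

Let $x\notin X$. Take the set $W$ of classes $[v]$ such that $vv'\equiv u_x$ for some $v'$. Put $[v]R_b[vb]$ whenever $[vb]\in W$, and let $R_*$ be total. This is a $\Phi$-frame in which $[v]\cdot u$ exists iff $[vu]\in W$. Hence $\kappa$ holds everywhere. There is no $\mathsf{acc}$-edge, so the implication fails at the class of the empty word.

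\medskip\noindent
\textbf{The interpolant.} We use bounded bisimulations, following~\cite{Visser}. Fix $p$ and $\phi$, and put $d=\md(\phi)$. Extend $\equiv$ to $A^*$, where its classes are still finite. Let $f(n)\ge n$ be the greatest length of a word equivalent to a word of length at most $n$. Put
\[
n_0=0,\qquad n_{i+1}=f(n_i+1),\qquad m=n_d .
\]
For worlds of two models, write $w\sim_kv$ iff they agree on all formulas of depth at most $k$ in the atoms of $\phi$ other than $p$. This relation has finitely many classes, each defined by such a formula. If $w\sim_{k+1}v$, then each $a$-successor of either world is $\sim_k$-related to an $a$-successor of the other.

Let $\exists p\phi$ define the union of those $\sim_m$-classes that contain a world of a $\Phi$-model satisfying $\phi$. The first two conditions of the UIP are clear. For the third, let $\M$ and $\N$ be $\Phi$-models with $\M,w\vDash\phi$ and $w\sim_mv$, where $v$ is in $\N$. It suffices to find a $\Phi$-model with a world that satisfies $\phi$ and agrees with $v$ on all formulas without $p$.

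\medskip\noindent
\textbf{The amalgam.} We build a tree $T$ with edges indexed by $A$. Each node $t$ has a world $\nu(t)$ of $\N$. If its depth $|t|$ is at most $m$, it also has a world $\mu(t)$ of $\M$ with $\mu(t)\sim_{m-|t|}\nu(t)$. The root has $w$ and $v$.
\begin{itemize}
\item If $|t|<m$, then $t$ has one $a$-child for each $\sim_{m-|t|-1}$-related pair of $a$-successors of $\mu(t)$ and $\nu(t)$.
\item If $|t|\ge m$, then $t$ has one $a$-child for each $a$-successor of $\nu(t)$.
\end{itemize}
For $b\in B$, each node has at most one $b$-child. For $u\in B^*$, the node $t\cdot u$ exists iff $\nu(t)\cdot u$ does.

Let $\approx$ be the equivalence relation generated by $t\cdot l\beta\approx t\cdot r\beta$, for $(l,r)\in S$ and $\beta\in B^*$, whenever both nodes exist. Since $\N$ satisfies $\Phi_S$, the map $\nu$ is constant on $\approx$-classes. It follows that if $t\approx t'$ and $t\cdot b$ exists, then $t'\cdot b$ exists and $t\cdot b\approx t'\cdot b$. On the set $T/{\approx}$, put $[t]R_b[t\cdot b]$. Put $[t]R_*[t']$ iff
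\begin{enumerate}
\item[(a)] $t'$ is a $*$-child of a member of $[t]$, or
\item[(b)] $t'\cdot u\approx t$ for some $u\in B^*$.
\end{enumerate}
The clauses $\Phi_S$ hold by construction. The words in $S$ are nonempty, so the class of a $*$-child is a singleton without incoming $B$-edges. Hence~\eqref{eq:star} holds too, and we have a $\Phi$-frame.

The map $\nu$ preserves edges, in case (b) because $\N$ satisfies~\eqref{eq:star}. Every $a$-successor of $\nu(t)$ is the $\nu$-value of an $a$-child of $t$. So $\nu$ is a bounded morphism.

Call a class \emph{$n$-low} iff all its members have depth at most $n$. Since $\M$ satisfies $\Phi_S$, the map $\mu$ is constant on $m$-low classes. Define a model $\KK$ on $T/{\approx}$ by taking the value of $p$ from $\mu$ on $m$-low classes, making $p$ false elsewhere, and taking all other atoms from $\nu$. The root of $\KK$ agrees with $v$ on all formulas without $p$. Each $m$-low class agrees with its $\mu$-value on the atoms of $\phi$.

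\medskip\noindent
\textbf{Truth of $\phi$.} Let $[t]$ be $n_i$-low, where $i<d$. Every successor of $[t]$ is $n_{i+1}$-low. For successors arising from children, this holds because $\approx$-related nodes are reached from the root by $\equiv$-related words. In case (b), each member $t'$ of the successor satisfies $|t'|\le|t'\cdot u|\le n_i$.

The map $\mu$ preserves all edges leaving $[t]$, in case (b) because $\mu(t')\cdot u=\mu(t)$ and $\M$ satisfies~\eqref{eq:star}. Since $|t|<m$, each $a$-successor of $\mu(t)$ is the $\mu$-value of an $a$-child of $t$. By induction on formulas, for every $i\le d$, an $n_i$-low class agrees with its $\mu$-value on the subformulas of $\phi$ of depth at most $d-i$. The class of the root is $0$-low, so it satisfies $\phi$. \qed
\end{proof}

\end{document}
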